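\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Ps}{\Pr_{\mathsf S}}
\newcommand{\Exps}{\Exp_{\mathsf S}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\id}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Testing by betting while selecting the bets in hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

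\begin{document}
\maketitle

\begin{abstract}
In testing by betting, Ville's inequality lets the bettor choose when to stop, and recent work prices the option to borrow and start again. We price the general option of deciding, after seeing the outcomes, which bets count. The permitted selections may form any collection that is closed under deleting rounds, and may depend on predictable labels from a countable set. If the collection has infinite eluder dimension, no rejection threshold is valid. Otherwise, for all large $x$, the worst-case probability that the selected wealth ever reaches $x$ equals $S(\log x)/x$ up to a factor $e^{O(D+1)}$. Here $S(m)$ is a combinatorial count of selections that keep at most $m$ bets, and $D$ is the Littlestone dimension. The number of rounds does not enter. At each level $\alpha\le1/2$, we determine the logarithm of the smallest valid threshold up to a universal factor. For a bettor who writes off whole accounts and faces a threshold that is non-decreasing in their number, we find the exact error: it is a boundary-crossing probability of a Poisson process.
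\end{abstract}

\section{Introduction}

A gambler who tells the story of an evening tends to leave out a few hands. A fund reports its record without its worst quarter, a trial is reanalysed without one site, and a meta-analysis never sees the studies that stayed in a drawer. This paper asks how much evidence is left in a betting record that has been edited in this way.

In \emph{testing by betting} \citep{shafer,ramdas}, a null hypothesis is rejected at level $\alpha$ once a bettor has multiplied their capital by $1/\alpha$ at odds set by the null. One edit is known to be free: by the inequality of \citet{ville}, the record may be cut off at any time. \citet{wkr} priced a second option, that of borrowing money and starting again. Their rules require each loan to be decided before the next bet is settled, and neither rule lets a bankrupt bettor carry on from the evidence gathered earlier. We study loans that undo a bet altogether, and we let the bettor decide in hindsight which bets to undo. Our aim is a single inequality that prices every such kind of editing, together with a matching lower bound.

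\section{Adding hindsight to testing by betting}

\subsection{Background: Betting with and without borrowing}

As in \citet{wkr}, the players are called Casino and Statistician. We attach a label to each round, such as its date, a covariate, or the site that supplies the data.

\begin{definition}[Labelled betting]\label{def:game}
Let $\cZ$ be a countable set. A \emph{game} on a filtration $\{\cF_t\}_{t\ge0}$ consists of predictable labels $z_t\in\cZ$ and adapted payoffs $B_t\ge0$ with $\Exp(B_t\mid\cF_{t-1})\le1$ for all $t\ge1$. We write $\Ps$ and $\Exps$ under this \emph{supermartingale null}.
\end{definition}

Every nonnegative supermartingale $\{M_t\}$ with $M_0=1$, and in particular the wealth $B_1\cdots B_t$, satisfies
\begin{equation}\label{eq:ville}\tag{V.I.}
\Ps(\exists t,\ M_t\ge x)\le 1/x .
\end{equation}
With predictable loans $\beta_t$, the wealth becomes $W_t=(W_{t-1}+\beta_t)B_t$ with $W_0=1$, and the liabilities are $L_t=\beta_1+\dots+\beta_t$. Building on \citet{kpl}, \citet{wkr} prove the tight bound
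\[
\Ps(\exists t,\ W_t\ge g(L_t))\le 1-\frac{g(0)-1}{g(0)}\exp\Big(-\int_0^\infty\frac{\dd\ell}{g(\ell)}\Big)
\]
when $\beta_t\ge0$, $g\ge1$ and $g(\ell)-\ell$ is increasing. Their second rule divides $W_t$ by the product of past leverage ratios. Suppose Statistician loses a fortune $w$ and borrows it back. The first rule then asks for wealth at least $w/\alpha$, and the second can never reject again.

\subsection{Our contribution: Betting with selection in hindsight}

A \emph{ledger} is a finite sequence $\sigma=((z_1,s_1),\dots,(z_t,s_t))$ of labels and bits. The bit $s_i=1$ means that bet $i$ is \emph{kept}, and $s_i=0$ that it is \emph{written off}.

\begin{definition}[Betting with selection]\label{def:policy}
A \emph{policy} is a set $\cA$ of ledgers that is closed under deleting entries and permits keeping at least one bet. The \emph{selected wealth} is
\[
W_t^*=\max\Big\{\prod_{i\le t:\,s_i=1}B_i\ :\ ((z_1,s_1),\dots,(z_t,s_t))\in\cA\Big\},\qquad\max\emptyset:=0.
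\]
The \emph{worst-case error} and the \emph{smallest valid threshold} of $\cA$ are
\[
\pi(x)=\sup_{\text{games}}\Ps(\exists t,\ W_t^*\ge x),\qquad x_\alpha=\inf\{x>1:\pi(x)\le\alpha\}.
\]
\end{definition}

The policy is fixed in advance, while the ledger is chosen with all payoffs in view. A write-off is a loan that restores the stake: if $\beta_1=0$ and $\beta_{t+1}=(1-s_t)(1-B_t)(W_{t-1}+\beta_t)$, then $W_t+\beta_{t+1}$ is the product of the kept payoffs. Since $s_t$ may depend on later rounds, these loans need not be predictable.

Closure under deletion is a mild requirement. Any family of subgroups $G\subseteq\cZ$ gives a policy, through $s_i=\id\{z_i\in G\}$. For an arbitrary family of sets of rounds, take $z_t=t$ and close the ledgers under deletion. This leaves the worst-case error unchanged, because Casino can pay $1$ in the missing rounds.

\textbf{Our objective} is to determine $\pi(x)$ and $x_\alpha$ for every policy. We obtain three answers.
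\begin{itemize}
\item Either $\pi\equiv1$, or $\pi(x)$ has the order $S(\log x)/x$ as $x\to\infty$, where $S$ is a growth function of the policy (Section~\ref{sec:tail}). The right correction is thus a Bonferroni factor, but \emph{only selections that keep at most $\log x$ bets need to be counted}, however long the game runs.
\item At each level $\alpha\le1/2$, a single number $N$ attached to the policy determines $\log x_\alpha$ up to a universal factor (Section~\ref{sec:level}).
\item When the policy limits the number of labels written off, we find the error exactly, even if that number is also chosen in hindsight (Section~\ref{sec:exact}).
\end{itemize}

The closest general results that we know come from online learning. Over $n$ rounds, a class of Littlestone dimension $D$ is covered by $\sum_{j\le D}\binom nj$ predictable selections \citep{bps}. A union bound then gives an error of at most $\sum_{j\le D}\binom nj/x$, which is vacuous for an open-ended game. \citet{alon} proved the sharp bound $O(\sqrt{Dn})$ for the expected largest selected sum of $n$ fair signs, by chaining online learners that see only random subsamples. We borrow this device. The new work lies in removing the horizon, retaining the exponent $1$ of $1/x$, and identifying the factor in front of it. In another direction, \citet{ming} show that a constant betting fraction may be chosen in hindsight at no cost for independent payoffs at a fixed time, and that this fails under the supermartingale null.

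\subsection{Notations}

We write $|\sigma|$ for the number of \emph{kept} bets in a ledger, and $\sigma\rho$ for concatenation. A ledger is \emph{live} if it is nonempty and its last bet is kept. Logarithms are natural, and $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate Poisson process.

\section{Crossing probability of the selected wealth}\label{sec:tail}

We count the ledgers that Casino can tell apart by choosing the labels adaptively.

\begin{definition}\label{def:tree}
A finite set $\cT$ of ledgers is a \emph{tree} if any two distinct members first differ at a position where they have the same label and opposite bits. It is \emph{live} if all its members are. For $m\ge1$ and $\lambda\in(0,1)$, let
\[
S(m)=\sup_{\cT}\#\{\sigma\in\cT:|\sigma|\le m\},\qquad Z_\lambda=\sup_{\cT}\sum_{\sigma\in\cT}\lambda^{|\sigma|},
\]
where $\cT$ ranges over the live trees contained in $\cA$. The \emph{eluder dimension} of $\cA$ is $h=S(1)$. Its \emph{Littlestone dimension} $D$ is the supremum of those $n$ for which $\cA$ contains a tree of $2^n$ ledgers of length $n$.
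\end{definition}

The members of a tree are the leaves of a decision tree. We call their proper prefixes \emph{nodes}; each node determines the next label. For a family of subgroups, $D$ is the dimension of \citet{littlestone}, and $h$ is the combinatorial eluder dimension relative to the zero function \citep{russo,li}. Leaf counts of decision trees were studied by \citet{bhaskar}, and trees that treat the two bits asymmetrically occur in apple tasting \citep{raman}.

Call a live tree \emph{reduced} if at every node some member keeps the next bet. Any live tree can be reduced, by deleting the entry that follows each offending node. This preserves the number of members and each $|\sigma|$.

\begin{fact}\label{fact}
If $h<\infty$, then $D\le h$, $\ S(m)\le\binom{\lfloor m\rfloor+h-1}{h-1}$ and $Z_\lambda\le(1-\lambda)^{1-h}$.
\end{fact}
\begin{proof}
In a tree of $2^n$ ledgers of length $n$, the prefixes with bits $0^{i-1}1$, $i\le n$, show that $n\le h$. Next take a member of a reduced live tree. Let $z_1,\dots,z_j$ be its written-off labels and $z_{j+1}$ its last label. By deletion, the ledgers
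\begin{equation}\label{eq:chain}
((z_1,0),\dots,(z_{i-1},0),(z_i,1)),\qquad i=1,\dots,j+1,
\end{equation}
all lie in $\cA$, so $j\le h-1$. The bit strings of a tree are prefix-free. Padding those with at most $m$ ones to exactly $\lfloor m\rfloor$ ones and $h-1$ zeros is therefore injective, which bounds $S(m)$. Kraft's inequality gives $\sum_\sigma\lambda^{|\sigma|}(1-\lambda)^{h-1}\le1$, which bounds $Z_\lambda$.
\end{proof}

Here is our main result.

\begin{theorem}[Ville's inequality with selection]\label{thm:main}
Let $\cA$ be any policy with $h<\infty$. For every game and every $x\ge e$,
\begin{equation}\label{eq:upper}
\Ps(\exists t,\ W_t^*\ge x)\le e^{12(D+1)}\,\frac{S(\log x)}{x}.
\end{equation}
Conversely, whenever $x\ge e$ and $S(\log x)\le x^{1/4}$, and hence for all large $x$,
\begin{equation}\label{eq:lower}
\pi(x)\ge 2^{-D}\,\frac{S(\log x)}{x}.
\end{equation}
\end{theorem}

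The proof is in Appendix~\ref{app:main}. The upper bound rests on the next inequality, which we also use in Section~\ref{sec:level}.

\begin{proposition}\label{prop:engine}
If $h<\infty$, then $\pi(x)\le4e^{9D}Z_\lambda\,x^{-\lambda}$ for all $x>1$ and $\lambda\in[1/2,1)$.
\end{proposition}

The games that prove \eqref{eq:lower} use fair all-or-nothing bets and write off each loss as it occurs. Their loans are predictable, so they belong to the borrowed game of \citet{wkr}. In the range of \eqref{eq:lower}, then, arbitrary payoffs and full hindsight are worth at most a factor $e^{O(D+1)}$ more than being rescued from bankruptcy on the spot.

The theorem sorts all policies into three kinds.

\begin{corollary}\label{cor:three}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item If $h=1$, then $x_\alpha=1/\alpha$.
\item If $1<h<\infty$, then $1/\alpha<x_\alpha<\infty$, and $x_\alpha=O\big(\alpha^{-1}\log^{h-1}(1/\alpha)\big)$ as $\alpha\to0$.
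\item If $h=\infty$, then $\pi\equiv1$ and no threshold is valid.
\end{enumerate}
\end{corollary}
\begin{proof}
For finite $n\le h$, a reduced tree witnessing $S(1)\ge n$ supplies $n$ ledgers of the form \eqref{eq:chain}. Let Casino play their labels in turn, paying $x$ with probability $1/x$ and $0$ otherwise. The first win gives $W_t^*\ge x$, so
\begin{equation}\label{eq:sidak}
\pi(x)\ge1-(1-1/x)^n .
\end{equation}
This proves the third claim and the lower bounds in the other two. The upper bound in the second follows from \eqref{eq:upper} and Fact~\ref{fact}.

Let $h=1$. If a live ledger in $\cA$ with last label $z'$ wrote off a label $z$ with $((z,1))\in\cA$, then $((z,1))$ and $((z,0),(z',1))$ would give $h\ge2$. So every live ledger keeps exactly the rounds with $((z_i,1))\in\cA$. This selection is predictable, and \eqref{eq:ville} applies.
\end{proof}

Thus predictable skipping and optional stopping are the only free edits. Any other policy must be paid for even if Statistician ends up keeping every bet, just as \citet{wkr} found for the option to borrow. On the other hand, every policy that can be paid for at all has $\log x_\alpha\sim\log(1/\alpha)$ as $\alpha\to0$.

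\begin{table}[htbp]
\centering
\begin{tabular}{llccc}
\toprule
\textbf{Statistician may} & \textbf{Permitted bits} & $h$ & $D$ & $S(m)$\\
\midrule
stop at any time & $1^i0^j$ & $1$ & $1$ & $1$\\
start within the first $n$ rounds & $0^j1^i$, $j<n$ & $n$ & $1$ & $n$\\
omit one window of length $\le n$ & $1^i0^j1^{i'}$, $j\le n$ & $n+1$ & $2$ & $mn+1$\\
omit any $k$ bets & at most $k$ zeros & $k+1$ & $k$ & $\binom{m+k}{k}$\\
start at any time & $0^j1^i$ & $\infty$ & $1$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Some policies with a single label, for integers $m\ge1$ and $n\ge2$. In each case $S(m)$ counts the permitted strings that end in their $m$-th one.}
\label{tab}
\end{table}

Table~\ref{tab} gives examples. By its third row, omitting one window of at most $n$ rounds from an unlimited record has error of order $n\log x/x$, with universal constants in the range of \eqref{eq:lower}. Its fourth row shows that the exponent $h-1$ in Corollary~\ref{cor:three} cannot be lowered. Keeping the rounds whose rational covariate exceeds a cutoff chosen in hindsight has $h=\infty$, although these subgroups have VC dimension one.

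\section{Rejection threshold at a fixed level}\label{sec:level}

The lower bound \eqref{eq:lower} concerns small error probabilities. For a fixed level and a large policy, the relevant quantity is $N=2Z_{1/2}$, which satisfies $h\le N\le2^h$. On the logarithmic scale, it plays the part of the number of tests.

\begin{theorem}\label{thm:level}
For every policy with $h<\infty$ and every $\alpha\in(0,1/2]$,
\[
\tfrac15\log(N/\alpha)\le\log x_\alpha\le47\log(N/\alpha).
\]
\end{theorem}
\begin{proof}
The live members of a tree witnessing $D$ give $N\ge(3/2)^{D-1}$; for $D=0$ this is trivial. Hence $e^{9D}\le e^9N^{22.2}$. Proposition~\ref{prop:engine} with $\lambda=1/2$ yields $x_\alpha\le(2e^9N^{23.2}/\alpha)^2$. Since $2e^9<2^{14}\le\alpha^{-14}$, the upper bound follows.

For the lower bound, fix a reduced live tree $\cT\subseteq\cA$ and let $Y(\sigma)=\sum_{\rho:\,\sigma\rho\in\cT}2^{-|\rho|}$. At a node we have $Y=Y_0+Y_1/2$, where $Y_0$ and $Y_1>0$ are the values after writing off and after keeping the next bet. Casino offers a bet that pays $1/p$ with probability $p=\min\{1,Y_1/(2Y_0)\}$, and $0$ otherwise. Statistician keeps wins and writes off losses, so the game ends at a member of $\cT$.

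Let $V$ be the product of the kept payoffs from a node onwards. We claim that $\Exp V^{-2}\le1/Y$, by backward induction from the members, where both sides are $1$. If $p=1$, this holds because $Y\le Y_1$. If $p<1$, then
\[
\Exp V^{-2}\le\frac{p^3}{Y_1}+\frac{1-p}{Y_0}=\frac{1-p+p^2/2}{Y_0}\le\frac1{(1+p)Y_0}=\frac1Y .
\]
Markov's inequality at the root, and a supremum over $\cT$, give $\pi(x)\ge1-2x^2/N$. So $\pi(x)\le\alpha$ forces $x^2\ge N/4$, and also $x\ge1/\alpha\ge2$ by \eqref{eq:sidak}. Together these give $x^5\ge N/\alpha$.
\end{proof}

\section{Further generalization: thresholds that grow with the write-offs}\label{sec:exact}

The constants above are too large for setting thresholds in practice. For one basic policy we can remove all slack, and also let the threshold follow a curve, as $g(L_t)$ does in the borrowed game. Let $\cZ=\mathbb N$, and think of each label as an account: a study, a site or an arm. Accounts may be played repeatedly, in any adaptive order. For finite $F\subset\mathbb N$, let
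\[
W_t^F=\prod_{i\le t:\,z_i\notin F}B_i
\]
be the wealth after the accounts in $F$ have been written off.

\begin{theorem}\label{thm:exact}
For any $0<a_0\le a_1\le\dots\le\infty$,
\begin{equation}\label{eq:exact}
\sup_{\textup{games}}\Ps\big(\exists t,\ \exists F,\ \log W_t^F\ge a_{\#F}\big)=\Pr(\exists k\ge0,\ \Gamma_{k+1}\ge a_k).
\end{equation}
In particular, the policy of writing off at most $k$ accounts has $\pi(x)=\frac1x\sum_{j=0}^k\frac{(\log x)^j}{j!}$.
\end{theorem}

We prove this in Appendix~\ref{app:exact}. The supremum is approached with $z_t=t$ and predictable loans, so in this case hindsight adds nothing at all to the worst-case error.

For example, suppose that a meta-analysis multiplies sequential e-values, and that up to $k$ studies may have been suppressed by someone who knew all the results. It suffices to compare twice the logarithm of the product with the upper $\alpha$-quantile of $\chi^2_{2k+2}$, and no smaller threshold is valid. At $\alpha=0.05$ and $k=0,1,2,3$, the product must reach about $20$, $115$, $542$ and $2330$. These values hold under continuous monitoring and for any number of studies.

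\section{Summary}

We have priced the selection of bets in hindsight, for all policies closed under deleting rounds. A valid threshold exists exactly when the eluder dimension is finite. In that case, for all large $x$,
\[
\sup_{\text{games}}\Ps(\exists t,\ W_t^*\ge x)=e^{O(D+1)}\cdot\frac{S(\log x)}{x},
\]
so a problem about all nonnegative supermartingales reduces to counting leaves of trees.

We have not found the sharp constant in general. Theorem~\ref{thm:exact} suggests that $\pi(x)\le\Pr(\Gamma_h\ge\log x)$ might hold for every policy. Theorem~\ref{thm:main} and Fact~\ref{fact} prove this only up to a factor that depends on $h$.

\begin{thebibliography}{99}
\small
\bibitem[Alon et~al.(2021)]{alon} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021. arXiv:2101.09054.
\bibitem[Ardila and Postnikov(2010)]{ardila} F.~Ardila and A.~Postnikov. Combinatorics and geometry of power ideals. \emph{Trans. Amer. Math. Soc.}, 362, 2010.
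\bibitem[Audibert and Bousquet(2007)]{audibert} J.-Y.~Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.}, 8, 2007.
\bibitem[Ben-David et~al.(2009)]{bps} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Bhaskar(2021)]{bhaskar} S.~Bhaskar. Thicket density. \emph{J. Symb. Log.}, 86, 2021.
\bibitem[Kallenberg(2002)]{kallenberg} O.~Kallenberg. \emph{Foundations of Modern Probability}, 2nd edition. Springer, 2002.
\bibitem[Koolen et~al.(2025)]{kpl} W.~M.~Koolen, M.~F.~P\'erez-Ortiz and T.~Lardy. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. arXiv:2502.16019, 2025.
\bibitem[Li et~al.(2022)]{li} G.~Li, P.~Kamath, D.~J.~Foster and N.~Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022. arXiv:2104.06970.
\bibitem[Littlestone(1988)]{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Mach. Learn.}, 2, 1988.
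\bibitem[Ming et~al.(2026)]{ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang and I.~Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
\bibitem[Raman et~al.(2024)]{raman} V.~Raman, U.~Subedi, A.~Raman and A.~Tewari. Apple tasting: combinatorial dimensions and minimax rates. \emph{COLT}, 2024.
\bibitem[Ramdas et~al.(2023)]{ramdas} A.~Ramdas, P.~Gr\"unwald, V.~Vovk and G.~Shafer. Game-theoretic statistics and safe anytime-valid inference. \emph{Statist. Sci.}, 38, 2023.
\bibitem[Russo and Van Roy(2013)]{russo} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Shafer(2021)]{shafer} G.~Shafer. Testing by betting: a strategy for statistical and scientific communication. \emph{J. R. Stat. Soc. A}, 184, 2021.
\bibitem[Ville(1939)]{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
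\bibitem[Wang et~al.(2024)]{wkr} H.~Wang, W.~M.~Koolen and A.~Ramdas. Testing by betting while borrowing and bargaining. arXiv:2407.11465, first version 2024.
\end{thebibliography}

\appendix

\section{On the $S(\log x)/x$ bound (Theorem~\ref{thm:main})}\label{app:main}

Throughout this appendix $h<\infty$, so $D$ and $Z_\lambda$ are finite by Fact~\ref{fact}. When the next label $z$ is understood, $\sigma0$ and $\sigma1$ denote $\sigma$ extended by $(z,0)$ and by $(z,1)$. Let $\cA_\sigma=\{\rho:\sigma\rho\in\cA\}$. By closure under deletion, $\cA_{\sigma0}$ and $\cA_{\sigma1}$ are contained in $\cA_\sigma$.

\subsection{Guessing and forecasting a ledger}

The first lemma is the mistake bound of \citet{littlestone}, stated for policies.

\begin{lemma}\label{lem:guess}
There is a rule $\hat s(\sigma,z)\in\{0,1\}$ for guessing the next bit that is wrong at most $D$ times along any ledger in $\cA$.
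\end{lemma}
\begin{proof}
Let $D(\sigma)$ be the Littlestone dimension of $\cA_\sigma$, with $D(\sigma)=-1$ for $\sigma\notin\cA$. It never increases along a ledger. For $\sigma\in\cA$, joining two trees shows that $\min\{D(\sigma0),D(\sigma1)\}\le D(\sigma)-1$. Guess the bit with the larger value. Each wrong guess then lowers $D(\sigma)$.
\end{proof}

A \emph{forecaster} $Q$ assigns a distribution $Q(\cdot\mid\sigma,z)$ on $\{0,1\}$ to every ledger and label. Write $Q(\sigma)$ for the product of the probabilities that it gives to the successive bits of $\sigma$. Induction on the depth gives Kraft's inequality $\sum_{\sigma\in\cT}Q(\sigma)\le1$ for every tree $\cT$.

\begin{lemma}\label{lem:code}
For $\lambda\in[1/2,1)$ and $\eta\in(0,1]$, there is a forecaster $Q_\eta$ such that every live $\sigma\in\cA$ satisfies
\[
Q_\eta(\sigma)\ge\frac{(\eta/2)^D\,\lambda^{\eta|\sigma|}}{2Z_\lambda}.
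\]
\end{lemma}
\begin{proof}
Define $Z(\sigma)$ like $Z_\lambda$, with $\cA_\sigma$ in place of $\cA$; the empty tree contributes $0$. It never increases along a ledger. If $\sigma1\in\cA$, joining trees gives
\[
Z(\sigma)\ge Z(\sigma0)+\lambda\max\{1,Z(\sigma1)\},
\]
where the $1$ corresponds to the single ledger $((z,1))$. In this case put $q(1\mid\sigma,z)=\lambda\max\{1,Z(\sigma1)\}/Z(\sigma)$. Otherwise put $q(1\mid\sigma,z)=0$.

Take a live $\sigma\in\cA$ with bits $s_1,\dots,s_n$. For $i<n$ let $\zeta_i$ be the value of $Z$ at its prefix of length $i$, and put $\zeta_n=\lambda$. Since $s_n=1$, we have $Z_\lambda=\zeta_0\ge\dots\ge\zeta_{n-1}\ge\zeta_n$. The ratios $r_i=\zeta_i/\zeta_{i-1}\le1$ have product $\lambda/Z_\lambda$, and $q$ gives the $i$-th bit a probability $q_i\ge\lambda^{s_i}r_i$.

Let $Q_\eta$ follow $\hat s$ with probability $1-\eta$ and $q$ with probability $\eta$, at each step. If the $i$-th guess is right, the bit receives
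\[
1-\eta+\eta q_i\ge q_i^\eta\ge\lambda^{\eta s_i}r_i .
\]
If it is wrong, the bit receives $\eta q_i\ge(\eta/2)r_i$. Multiply over $i$ and use Lemma~\ref{lem:guess}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:engine}}

We build one supermartingale that is large whenever some selected wealth is large. It mixes over learners who inspect the ledger at random times, at a sequence of rates. Subsampled learners come from \citet{alon}, and chaining through mixtures is in the spirit of \citet{audibert}. Two features produce the sharp order. Inspections run on the clock of the quadratic variation, so the drift of the log-wealth pays for them. They are also nested, so the factor $Z_\lambda$ is paid only once.

\begin{proof}
\underline{Step 1: Embedding the game in Brownian motion.}
Fix a horizon $n$ and $\varepsilon\in(0,1)$, and replace $B_t$ by
\[
\varepsilon+(1-\varepsilon)\big(B_t+1-\Exps(B_t\mid\cF_{t-1})\big).
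\]
The new payoffs are at least $\varepsilon$ and have conditional mean $1$. Up to time $n$, each selected product is at least $(1-\varepsilon)^n$ times the old one. It suffices to prove the bound for such games, and then let $\varepsilon\to0$ and $n\to\infty$.

The crossing probability depends only on the law of $(z_1,B_1,\dots,z_n,B_n)$, which we realize by Skorokhod's construction. Any law on $[\varepsilon,\infty)$ with mean $1$ is, measurably in the law, a mixture of mean-one laws on at most two points of $[\varepsilon,\infty)$ \citep[Chapter~14]{kallenberg}. Take a standard Brownian motion $X$ and independent auxiliary uniform variables, which we include in the initial $\sigma$-field. Let $\tau_0=0$. At time $\tau_{t-1}$, use fresh auxiliary variables to draw $z_t$ and the two points from their conditional laws. Let $\tau_t$ be the first time $u\ge\tau_{t-1}$ at which $\exp(X_u-X_{\tau_{t-1}}-(u-\tau_{t-1})/2)$ hits one of the points. This time is almost surely finite, and optional stopping shows that the exit value has the required law. Thus
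\begin{equation}\label{eq:embed}
\log B_t=X_{\tau_t}-X_{\tau_{t-1}}-(\tau_t-\tau_{t-1})/2,
\end{equation}
and $z_t$ is known at time $\tau_{t-1}$.

\underline{Step 2: Constructing the supermartingale.}
Let $\Pi_0\subseteq\Pi_1\subseteq\cdots$ be Poisson processes with rates $4^l$, independent of the game. Round $i$ is \emph{inspected at level $l$} if $\Pi_l$ meets $(\tau_{i-1},\tau_i]$. The inspection occurs at the first such point and reveals $s_i$.

Given bits $s_1,s_2,\dots$, define functions on $(\tau_{i-1},\tau_i]$ as follows. Let $\chi=s_i$. Let $\chi_l$ equal $s_i$ strictly after the level-$l$ inspection of round $i$. Until then, or throughout if there is none, let it equal the guess $\hat s(\sigma,z_i)$, where $\sigma$ is the ledger of the earlier rounds inspected at level $l$. For $l\ge1$ put
\[
f_l=\chi_0+2^l(\chi_l-\chi_{l-1}),\qquad\eta_l=4^{-l}/8 .
\]
Since the inspections are nested, $f_l(u)$ depends on the bits only through those revealed at level $l$ before time $u$.

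For each $l\ge1$, consider a bettor who invents the bits. At each level-$l$ inspection, this bettor draws the bit from $Q_{\eta_l}$, given the current label and the invented level-$l$ ledger so far, using private independent uniforms. Let $\tilde f_l$ be the resulting function. For fixed Poisson points and private uniforms, $\tilde f_l$ is bounded and predictable. Hence
\[
\exp\Big(\lambda\int_0^{\tau_t}\tilde f_l\dd X-\frac{\lambda^2}2\int_0^{\tau_t}\tilde f_l^{\,2}\dd u\Big)
\]
is a nonnegative supermartingale in $t$, starting at $1$. So is its average $M_t^l$ over the Poisson points and private uniforms, and so is $M_t=\sum_{l\ge1}2^{-l}M_t^l$. All these integrands are step functions, so the integrals against $X$ are finite sums, defined path by path.

\underline{Step 3: Comparing with a selected wealth.}
Fix the path of the game, a time $t$, and a live ledger $((z_i,s_i))_{i\le t}\in\cA$ with selected wealth $W$. Integrals now run over $(0,\tau_t]$, and $\Exp_\Pi$ averages over the Poisson points only. Let $v=\int\chi\dd u$, so that $\log W=\int\chi\dd X-v/2$ by \eqref{eq:embed}. Let $\sigma_l\in\cA$ be the part of our ledger that is inspected at level $l$.

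Given the Poisson points, the invented bits agree with $\sigma_l$ with probability $Q_{\eta_l}(\sigma_l)$, and then $\tilde f_l=f_l$. Jensen's inequality gives $M_t^l\ge e^{c_l}$, where
\[
c_l=\Exp_\Pi\Big[\log Q_{\eta_l}(\sigma_l)+\lambda\int f_l\dd X-\frac{\lambda^2}2\int f_l^2\dd u\Big].
\]
We average the three terms over $l$ with weights $2^{-l}$.

\emph{The forecasts.} Appending round $t$ if necessary turns $\sigma_l$ into a live ledger in $\cA$ with at most $|\sigma_l|+1$ kept bets. Lemma~\ref{lem:code} thus gives $Q_{\eta_l}(\sigma_l)\ge2^{-(2l+4)D}\lambda^{\eta_l|\sigma_l|}/(4Z_\lambda)$. Also $\Exp_\Pi|\sigma_l|\le4^lv$, and $\frac18\log\frac1\lambda\le\frac{1-\lambda}{8\lambda}\le\frac{\lambda(1-\lambda)}2$. Since $\sum_l2^{-l}(2l+4)=8$,
\begin{equation}\label{eq:t1}
\sum_{l\ge1}2^{-l}\,\Exp_\Pi\log Q_{\eta_l}(\sigma_l)\ge-\log(4Z_\lambda)-8D\log2-\frac{\lambda(1-\lambda)}2v .
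\end{equation}

\emph{The gains.} We have $\sum_{l\le L}2^{-l}f_l=\chi_L-2^{-L}\chi_0$. In each round of positive length, the level-$L$ inspection time tends almost surely to the start of the round as $L\to\infty$. Continuity of $X$ and bounded convergence give
\begin{equation}\label{eq:t2}
\sum_{l\ge1}2^{-l}\,\Exp_\Pi\int f_l\dd X=\int\chi\dd X .
\end{equation}

\emph{The variances.} Condition on the Poisson points before round $i$, which determine the level-$l$ guess in that round. If the guess is wrong, then $\chi_l\ne\chi$ until the inspection or the end of the round. The expected duration is $4^{-l}$ times the probability that the round is inspected. At most $D$ wrong guesses are inspected, by Lemma~\ref{lem:guess} applied to $\sigma_l$. Summing over the rounds,
\[
\Exp_\Pi\int|\chi_l-\chi|\dd u\le D4^{-l},\qquad\text{so}\qquad\Exp_\Pi\int(\chi_l-\chi_{l-1})^2\dd u\le5D4^{-l},
\]
because these functions take values in $\{0,1\}$. Expanding the squares and using $\chi_0^2+2\chi_0(\chi_L-\chi_0)\le\chi_L^2$, we get
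\[
\sum_{l\le L}2^{-l}f_l^2\le\chi_L^2+\sum_{l\le L}2^l(\chi_l-\chi_{l-1})^2 .
\]
Letting $L\to\infty$,
\begin{equation}\label{eq:t3}
\sum_{l\ge1}2^{-l}\,\Exp_\Pi\int f_l^2\dd u\le v+5D .
\end{equation}

In \eqref{eq:t1}--\eqref{eq:t3}, the contributions involving $v$ add up to $-\lambda v/2$, and $8\log2+5/2<9$. Therefore
\[
\sum_{l\ge1}2^{-l}c_l\ge c:=\lambda\log W-\log(4Z_\lambda)-9D .
\]
The inequality $e^{c_l}\ge e^c(1+c_l-c)$ now gives $M_t\ge e^c$, that is,
\[
W^\lambda\le4e^{9D}Z_\lambda M_t .
\]
Any ledger with wealth at least $x>1$ can be cut at its last kept bet, which makes it live and leaves its wealth unchanged. Applying \eqref{eq:ville} to $\{M_t\}$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $m=\log x\ge1$.

\begin{proof}[Part I: Proof of the inequality \eqref{eq:upper}]
If $m<4(D+1)$, the right side of \eqref{eq:upper} exceeds $1$. Otherwise let $\lambda=16^{-(D+1)/m}\in[1/2,1)$. For any live tree $\cT\subseteq\cA$, Lemma~\ref{lem:code} with $\eta=1/2$ and Kraft's inequality give $\sum_{\sigma\in\cT}\lambda^{|\sigma|/2}\le2\cdot4^DZ_\lambda$. Splitting the members according to whether $|\sigma|\le m$,
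\[
\sum_{\sigma\in\cT}\lambda^{|\sigma|}\le S(m)+\lambda^{m/2}\cdot2\cdot4^DZ_\lambda=S(m)+Z_\lambda/2 .
\]
As $Z_\lambda<\infty$, it follows that $Z_\lambda\le2S(m)$. Moreover $x^{1-\lambda}\le x^{\log(1/\lambda)}=16^{D+1}$. By Proposition~\ref{prop:engine},
\[
\pi(x)\le8e^{9D}16^{D+1}\frac{S(m)}x\le e^{12(D+1)}\frac{S(m)}x .\qedhere
\]
\end{proof}

\begin{proof}[Part II: Proof of the lower bound \eqref{eq:lower}]
\underline{Step 1: Constructing a game.}
Take a reduced live tree $\cT\subseteq\cA$ with $S=S(m)$ members, each keeping at most $m$ bets. The assumption gives $2^mS\le x$. At a node $\sigma$, let $\theta>0$ be the fraction of the members extending $\sigma$ that keep the next bet. Along any member, the factors $\theta$ at kept bets and $1-\theta$ at write-offs multiply to $1/S$.

At node $\sigma$, with selected wealth $w$ so far, Casino offers a bet that pays $1/p$ with probability $p$ and $0$ otherwise, where
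\[
p=\begin{cases}w/x&\text{if }\sigma1\in\cT,\\ \theta/2&\text{otherwise.}\end{cases}
\]
Statistician keeps wins and writes off losses. Once the ledger is no longer a node, all payoffs are $1$. In the first case, $2w/\theta$ is the product of the factors $2/\theta$ over the kept bets of $\sigma1$, so it is at most $2^mS\le x$. Hence $p\le\theta/2$ in both cases. If the game reaches a member of $\cT$, its selected wealth is exactly $x$.

\underline{Step 2: Evaluating the crossing probability.}
Along a member $\sigma$, the win probabilities at kept bets multiply to $1/x$. At each write-off, $1-p\ge1-\theta/2\ge2^{-\theta}$. So $\sigma$ is reached with probability at least $2^{-R(\sigma)}/x$, where $R(\sigma)$ is the sum of $\theta$ over its write-offs.

Now draw $\sigma$ uniformly from $\cT$. At each node on its path, the expected contribution to $R$ is $\theta(1-\theta)$. This is at most the conditional probability that $\hat s$ guesses wrongly there, which is $\theta$ or $1-\theta$. Lemma~\ref{lem:guess} therefore gives $\Exp R\le D$. The members are reached on disjoint events, so by Jensen's inequality
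\[
\pi(x)\ge\frac Sx\,\Exp\,2^{-R}\ge2^{-D}\frac Sx .\qedhere
\]
\end{proof}

\section{On the Poisson bound (Theorem~\ref{thm:exact})}\label{app:exact}

The auxiliary process in this proof is a weighted dimension of a space of polynomials with bounded directional degrees. Such spaces are known as inverse systems of power ideals \citep{ardila}. We need only elementary linear algebra.

\begin{proof}[Part I: The upper bound in \eqref{eq:exact}]
By monotone convergence we may restrict to $t\le n$ and $\#F\le K$, where $a_K<\infty$. Fix $\delta>0$ and let $p=e^{-\delta}$.

\underline{Step 1: A convexity inequality.}
We work with real polynomials in $\xi=(\xi_0,\dots,\xi_K)$. To a label $z$ attach the linear form $\ell_z(\xi)=\sum_jz^j\xi_j$. To a set $F$ attach the coefficient vector $u_F\in\mathbb R^{K+1}$ of the polynomial $r\mapsto\prod_{z\in F}(r-z)$. Then $\ell_z(u_F)=0$ exactly when $z\in F$. Let $\deg_Ff$ be the degree in $r$ of $f(\xi+ru_F)$, with $\deg_F0=-\infty$. Writing $\chi_z(F)=\id\{z\notin F\}$, we have
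\begin{equation}\label{eq:deg}
\deg_F(\ell_zf)=\deg_Ff+\chi_z(F).
\end{equation}

For an integer-valued function $y$ of $F$, let $I_m(y)$ be the space of homogeneous polynomials $f$ of degree $m$ with $\deg_Ff<y(F)$ for all $F$. Put $I_{-1}(y)=\{0\}$ and
\[
H(y)=(1-p)^{K+1}\sum_{m\ge0}p^m\dim I_m(y).
\]
Since $\dim I_m(y)\le\binom{m+K}K$, we have $0\le H\le1$. Also, $H$ is non-decreasing in $y$, and it vanishes if some $y(F)\le0$.

By \eqref{eq:deg}, the spaces $I_m(y)$ and $\ell_zI_{m-1}(y)$ both lie in $I_m(y+\chi_z)$, and their intersection lies in $\ell_zI_{m-1}(y-\chi_z)$. Hence
\[
\dim I_m(y)+\dim I_{m-1}(y)\le\dim I_m(y+\chi_z)+\dim I_{m-1}(y-\chi_z).
\]
Summing over $m$ gives $(1+p)H(y)\le H(y+\chi_z)+pH(y-\chi_z)$. As this holds for every $y$, the values $H(y-j\chi_z)$, $j\in\mathbb Z$, form a convex non-increasing function of $p^{-j}$. The secant through $j=0$ and $j=1$ then gives
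\begin{equation}\label{eq:secant}
H(y-j\chi_z)\ge H(y)-c(y,z)\,(p^{-j}-1),\qquad j\in\mathbb Z,
\end{equation}
with $0\le c(y,z)\le p/(1-p)$.

\underline{Step 2: The supermartingale.}
Let $j_t=\lfloor\delta^{-1}\log(1-p+pB_t)\rfloor$. Then $\Exps(p^{-j_t}\mid\cF_{t-1})\le1$ and $\delta j_t\ge\log B_t-2\delta$. Define
\[
y_0(F)=\lfloor a_{\#F}/\delta\rfloor-2n,\qquad y_t=y_{t-1}-j_t\chi_{z_t}.
\]
By \eqref{eq:secant}, $1-H(y_t)$ is a nonnegative supermartingale. If $\log W_t^F\ge a_{\#F}$ with $t\le n$, then $y_t(F)\le0$ and this supermartingale equals $1$. By \eqref{eq:ville}, the crossing probability is at most $1-H(y_0)$.

\underline{Step 3: The initial value.}
The vector $u_F$ vanishes beyond coordinate $\#F$, so a monomial $\xi^\gamma$ has $\deg_F\xi^\gamma\le\gamma_0+\dots+\gamma_{\#F}$. Its weight in $H$ is $\prod_j(1-p)p^{\gamma_j}$. This is the joint law of the variables $\gamma_j=\lfloor(\Gamma_{j+1}-\Gamma_j)/\delta\rfloor$, where $\Gamma_0=0$. Counting only monomials,
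\[
H(y_0)\ge\Pr\big(\forall k\le K,\ \Gamma_{k+1}<a_k-(2n+1)\delta\big).
\]
Letting $\delta\to0$ proves the upper bound.
\end{proof}

\begin{proof}[Part II: The lower bound in \eqref{eq:exact}]
Let $z_t=t$, and let the payoffs be independent, equal to $e^\delta$ with probability $e^{-\delta}$ and to $0$ otherwise. The numbers of wins between successive losses have the law of $\gamma_0,\gamma_1,\dots$ above. Write off each loss as it occurs. Just before loss number $k+1$, exactly $k$ accounts have been written off, and the log-wealth is
\[
\delta(\gamma_0+\dots+\gamma_k)\ge\Gamma_{k+1}-(k+1)\delta .
\]
As $\delta\to0$, this bounds the supremum from below by $\Pr(\exists k,\ \Gamma_{k+1}>a_k)$. That is the right side of \eqref{eq:exact}, because each $\Gamma_{k+1}$ has a density.

For the last claim of the theorem, take $a_j=\log x$ for $j\le k$ and $a_j=\infty$ for $j>k$.
\end{proof}

\end{document}
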